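\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{hypothesis}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bn}{\bm n}
\newcommand{\be}{\bm e}
\newcommand{\ff}{\bm f}

\title{Spherically Equivalent Body Shapes\\ in Newtonian and Free-Molecular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A thrust-propelled vehicle can be controlled like a sphere when its aerodynamic force differs from that of a sphere only along the thrust axis. We ask which shapes have this property. In Newtonian flow we determine all convex bodies that have it at every attitude. The centrally symmetric ones are the ball and barrels of constant Gauss curvature, and none has positive lift in forward flight. When the property is required only up to a given angle of attack, we find the exact optimal trade-off between this angle and lift for convex bodies. For axisymmetric convex bodies we also prove a stability estimate with the optimal exponent $2/5$. In free-molecular flow with friction and thermal motion, the ball is the only convex solution. Finally, the usual trigonometric lift and drag model, which is not a Newtonian limit of convex bodies, is shown to be a limit of explicit annular wings made of specularly reflecting slats, uniformly away from broadside incidence.
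\end{abstract}

\section{Introduction}

Many nonlinear flight controllers work by pointing the thrust against the resultant of the external forces \cite{hhms09}. This is easy for a spherical vehicle, because the resultant does not move when the vehicle turns. Pucci, Hamel, Morin and Samson \cite{phms12,phms15} observed that the method extends to an axisymmetric vehicle whose drag and lift coefficients make $C_D(\alpha)+C_L(\alpha)\cot\alpha$ independent of the angle of attack $\alpha$. After a change of thrust variable, such a vehicle obeys the equations of a sphere. They gave a trigonometric family of coefficients with this \emph{spherical equivalence} property and fitted it to measurements, including those of an elliptic body at Mach 6. The only shape identified there as satisfying the condition exactly is the sphere, which has no lift. A designer chooses a shape, however, and the coefficients follow from it. Two questions therefore arise: \emph{which shapes are spherically equivalent?} and \emph{how much lift can they produce?}

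These questions become precise once a flow model assigns a force to each shape. We use Newton's impact model, which is the classical approximation for hypersonic flight, and the free-molecular model \cite{sc61}. Shape optimization in Newton's model has a long history, mostly concerned with drag in one direction or on average (see \cite{b25,p09}). Jaslow \cite{j68} and Pike \cite{p73} showed that the Newtonian coefficients of convex bodies obey differential relations that do not depend on the shape, and localized interaction theory \cite{bd95} extends such relations to other force laws. These relations do not say which of their solutions come from an actual body. In convex geometry, the nearest classical problem is that of bodies of constant brightness, whose shadow has an attitude-independent area (see \cite{h06}). We borrow its tools, namely area measures and the cosine transform. For nonconvex bodies, multiple reflections have been used to prescribe planar scattering laws \cite{p09}, to cancel drag in one direction \cite{ap09}, and to build retroreflectors \cite{bkmp11}. To our knowledge, the two questions above have not been considered in any of these settings.

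We show that convexity makes lift and spherical equivalence compete, and we compute the exact terms of this competition in Newtonian flow. No smoothness or symmetry is assumed for this. We then show that the competition disappears, in a limiting sense, for suitably shaped annular wings.

Section \ref{sec-background} fixes the notation and the flow models. Convex bodies are treated in Section \ref{sec-convex}, and the annular wing is constructed in Section \ref{sec-wing}. Proofs are collected in the appendix.

\section{Notation and background}
\label{sec-background}

Vectors are expressed in the body frame. The unit vector $\be$ points along the thrust, so that $\be=-\bm k$ in the notation of \cite{phms15}. For a vector $\bv$ we set $z=\bv\cdot\be$, $\bv_\perp=\bv-z\be$ and $r=|\bv_\perp|$. We write $x_+=\max(x,0)$, $\delta_x$ for a Dirac mass, $\sigma$ for area on the unit sphere $\mathbb S^2$, and $\langle\cdot\rangle$ for the mean over $\varphi\in[0,2\pi]$. A body is \emph{axisymmetric} if it is invariant under rotations about an axis parallel to $\be$, and \emph{bisymmetric} if it is also centrally symmetric.

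\subsection{Spherical equivalence}

Let $\bv_a$ be the velocity of the body relative to the air, $\bu=\bv_a/|\bv_a|$, and $\cos\alpha=\bu\cdot\be$. With $\rho$ the air density, we write the aerodynamic force as $\bm F_a=-2\rho|\bv_a|^2\ff(\bu)$. Only ratios of coefficients will matter, so we absorb the reference area in them. For an axisymmetric body,
\begin{equation}
\label{eq-f}
\ff(\bu)=C(\alpha)\,\bu-\frac{C_L(\alpha)}{\sin\alpha}\,\be,\qquad C:=C_D+C_L\cot\alpha .
\end{equation}
The condition of \cite{phms15} is that $C$ be constant. We extend it to arbitrary shapes and to limited flight envelopes. A body is \emph{equivalent up to $\alpha_0\in(0,\pi]$} if, for some constant $C_{D_0}>0$,
\begin{equation}
\label{eq-equiv}
\ff(\bu)_\perp=C_{D_0}\,\bu_\perp\qquad\text{whenever }\alpha\le\alpha_0 .
\end{equation}
In this envelope $\ff-C_{D_0}\bu$ is parallel to $\be$ and can be merged with the thrust. The \emph{drag ratio}
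\[
\lambda:=\ff(\be)\cdot\be\,/\,C_{D_0}
\]
compares the drag at zero incidence with that of the equivalent sphere. The trigonometric model of \cite{phms15} is
\begin{equation}
\label{eq-trig}
C_D=c_0+2c_1\sin^2\alpha,\quad C_L=c_1\sin2\alpha,\quad\text{i.e.}\quad
\ff_{\rm trig}(\bu)=c_0\bu+2c_1\bu_\perp .
\end{equation}
It satisfies \eqref{eq-equiv} at all attitudes, with $\lambda=c_0/(c_0+2c_1)$.

\subsection{Convex bodies}

A convex body is a compact convex set with nonempty interior. Its \emph{area measure} $S$ assigns to a subset of $\mathbb S^2$ the area of the boundary points that have an outer normal $\bn$ in this subset. A piece of boundary with Gauss curvature $\ell^{-2}$ contributes $\ell^2\sigma$, and a flat face contributes a Dirac mass. We use two classical facts.

\smallskip\noindent
\textbf{F1} (Minkowski, see \cite[Ch.~8]{s14}). A finite nonnegative measure $S$ on $\mathbb S^2$ is the area measure of a convex body if and only if $\int\bn\,dS=0$ and $S$ is not carried by a great circle. The body is unique up to translation. In particular, it inherits the symmetries of $S$.

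\smallskip\noindent
\textbf{F2} (see \cite[Ch.~3]{g96}). The cosine transform $D\mapsto\int|\bu\cdot\bn|\,dD(\bn)$ multiplies the spherical harmonics of each even degree by a nonzero number. In particular, it is injective on even signed measures.

\subsection{Flow models}

Each result uses one of the following assumptions.

\begin{hypothesis}[Newtonian flow]
\label{hy-newton}
The air consists of non-interacting particles, initially at rest, that are reflected specularly by the body.
\end{hypothesis}
If the particle arriving with relative velocity $-\bu$ along the line through $\bm x\in\bu^\perp$ leaves with velocity $-\bu^+(\bm x)$, then
\begin{equation}
\label{eq-billiard}
\ff(\bu)=\frac12\int_{\bu^\perp}\big(\bu-\bu^+(\bm x)\big)\,d\bm x .
\end{equation}
Particles without a final velocity may be assigned any fixed unit vector, with no effect on our results. On a convex body there is at most one reflection, and
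\begin{equation}
\label{eq-newton}
\ff(\bu)=\int(\bu\cdot\bn)_+^2\,\bn\,dS=\frac13\nabla\Phi(\bu),\qquad
\Phi(\bv):=\int(\bv\cdot\bn)_+^3\,dS .
\end{equation}
Up to a constant factor this is the sine-squared law of hypersonic aerodynamics. The function $\Phi$ is $C^2$ and homogeneous of degree three, and $\Delta\Phi=6\int(\bv\cdot\bn)_+dS$. For a ball of radius $\ell$, $\ff=\frac\pi2\ell^2\bu$.

\begin{hypothesis}[Free-molecular flow with friction]
\label{hy-free}
The body is convex and, at the airspeed considered,
\begin{equation}
\label{eq-free}
\ff(\bu)=\int\mathbb E\big[p_1(\bw\cdot\bn)_+^2\,\bn+p_2(\bw\cdot\bn)_+\,\bw+p_3(\bw\cdot\bn)_+\,\bn\big]\,dS,
\end{equation}
where $p_1\ge0$, $p_2>0$, $p_3>0$, and $\bw$ is a Gaussian vector with mean $\bu$ and covariance $\vartheta I$, $\vartheta>0$.
\end{hypothesis}
This is the model of Schaaf and Chambr\'e \cite{sc61} with uniform wall temperature. In terms of the accommodation coefficients $\sigma_n,\sigma_t\in(0,1]$, one has $2p_1=2-\sigma_n-\sigma_t$ and $2p_2=\sigma_t$. The term in $p_3$ describes thermal re-emission by the wall.

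\section{Spherically equivalent convex bodies}
\label{sec-convex}

Consider a convex body in Newtonian flow and let $\alpha_0\le\pi/2$. By \eqref{eq-newton}, condition \eqref{eq-equiv} says that $\Phi-C_{D_0}|\bv|^3$ depends only on $z$ in the cone $z\ge|\bv|\cos\alpha_0$. By homogeneity it is therefore equivalent to
\begin{equation}
\label{eq-cone}
\Phi(\bv)=C_{D_0}\big(|\bv|^3+(\lambda-1)z^3\big)\qquad\text{for }z\ge|\bv|\cos\alpha_0 .
\end{equation}
Whatever the symmetry of the body, the force then has the form \eqref{eq-f} for $\alpha\le\alpha_0$, with
\begin{equation}
\label{eq-polar}
C_D=C_{D_0}\big(1-(1-\lambda)\cos^3\alpha\big),\qquad
C_L=C_{D_0}(1-\lambda)\sin\alpha\cos^2\alpha .
\end{equation}
This step only uses the known relation $C_D'=3C_L$ \cite{j68,p73}. Lift is positive exactly when $\lambda<1$, and minimizing $\lambda$ maximizes the lift-to-drag ratio at all angles of the envelope simultaneously. The problem is to find which values of $\lambda$ are realized, and by which bodies.

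\subsection{Full flight envelope}

\begin{proposition}
\label{prop-full}
Under Assumption \ref{hy-newton}, a convex body is equivalent up to $\alpha_0\ge\pi/2$ if and only if
\begin{equation}
\label{eq-barrel}
S=\ell^2\sigma+A(\delta_{\be}+\delta_{-\be})+\omega,
\end{equation}
where $\ell>0$, $A\ge0$, and $\omega$ is an odd signed measure with $\int(\bv\cdot\bn)^3d\omega=0$ for all $\bv$. In that case, at every attitude,
\[
\ff(\bu)=\tfrac\pi2\ell^2\,\bu+A\,|\cos\alpha|\cos\alpha\;\be .
\]
In particular $\lambda\ge1$, and $C_L\le0$ on $[0,\pi/2]$.
\end{proposition}

The centrally symmetric solutions are those with $\omega=0$. To describe them, recall that the surface of revolution whose radius depends on the meridian arc length $s$ as
\begin{equation}
\label{eq-meridian}
r(s)=r_0\cos(s/\ell)
\end{equation}
has Gauss curvature $\ell^{-2}$. Take $r_0^2=\ell^2+A/\pi$, follow the meridian on both sides of $s=0$ until it is perpendicular to the axis, and close the surface by two discs. These have area $A$, so the resulting \emph{barrel} is the required body. For $A=0$ it is the ball. Other solutions are obtained by taking for $\omega$ a small density made of odd spherical harmonics of degree at least five.

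\subsection{Limited flight envelopes}

Positive lift becomes possible when $\alpha_0<\pi/2$. The next result gives its exact extent.

\begin{proposition}
\label{prop-sharp}
Let $0<\alpha_0\le\pi/2$, $b=\sin^2\alpha_0$ and $b_*=1-1/\sqrt2$. Under Assumption \ref{hy-newton}:

\noindent i) The drag ratios of the convex bodies that are equivalent up to $\alpha_0$ form the interval $[\lambda_*,\infty)$, where
\begin{equation}
\label{eq-lambda}
\lambda_*=
\begin{cases}
\dfrac{b(1-2b)}{1-b} & \text{if } b\le b_*,\\[2mm]
3-2\sqrt2 & \text{if } b_*\le b\le 2b_*,\\[1mm]
2b-1 & \text{if } b\ge 2b_* .
\end{cases}
\end{equation}
Each value is attained by an axisymmetric body.

\noindent ii) For centrally symmetric convex bodies the interval is $[\sin^2\alpha_0,\infty)$. Up to scaling and translation, exactly one bisymmetric convex body $\mathcal K(\alpha_0)$ attains the minimum. For $\alpha_0<\pi/2$ it consists of the belt \eqref{eq-meridian} with $r_0^2=\ell^2(1+b)/2$, closed by two tangent cones of half-angle $\alpha_0$.
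\end{proposition}

\noindent Two consequences are worth noting.
\begin{enumerate}
\item The thresholds in \eqref{eq-lambda} are $\alpha_0\approx32.8^\circ$ and $\alpha_0\approx49.9^\circ$. Between them the envelope can be widened at no cost in lift. The optimal bodies built in the proof keep the same pointed nose of constant Gauss curvature, and only the tail changes.
\item The Mach 6 fit in \cite{phms15} has $\lambda\approx0.32$. In Newtonian flow, a bisymmetric convex body with this drag ratio can be exactly equivalent up to about $34^\circ$, and no further.
\end{enumerate}

\subsection{Approximate equivalence}

Feedback tolerates some modelling error, so it is useful to know how the bound $\lambda\ge1$ of Proposition \ref{prop-full} degrades when $C$ is only nearly constant.

\begin{proposition}
\label{prop-stable}
Under Assumption \ref{hy-newton}, suppose that an axisymmetric convex body satisfies $|C(\alpha)/C_{D_0}-1|\le\varepsilon$ on $(0,\pi)$, with $C_{D_0}>0$ and $0<\varepsilon\le1$. Then
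\[
C_D(0)/C_{D_0}\ge1-31\,\varepsilon^{2/5}.
\]
The exponent $2/5$ is optimal. Indeed, $\mathcal K(\alpha_0)$ has $C_D(0)/C_{D_0}=1-\cos^2\alpha_0$ and satisfies $1\le C/C_{D_0}\le1+\varepsilon_0$ on $(0,\pi)$, where
\begin{equation}
\label{eq-eps}
\varepsilon_0=\frac{16}{3\pi}\left(\frac{\cos^5\alpha_0}{4\sin\alpha_0}-\int_{\alpha_0}^{\pi/2}\cos^4\alpha\,d\alpha\right)
\sim\frac{4\cos^5\alpha_0}{15\pi}\quad(\alpha_0\to\pi/2).
\end{equation}
\end{proposition}

The small exponent favours the designer. The body $\mathcal K(\pi/4)$ has half the axial drag of its equivalent sphere, and yet $C$ exceeds $C_{D_0}$ by at most the fraction $\frac5{3\pi}-\frac12<3.1\%$ over all attitudes.

\subsection{Friction and thermal motion}

\begin{proposition}
\label{prop-free}
Under Assumption \ref{hy-free}, a convex body is equivalent up to some $\alpha_0>0$ if and only if it is a ball.
\end{proposition}

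Thus a single airspeed and an arbitrarily narrow envelope already determine the shape. This contrasts with the constant brightness problem, which has infinitely many non-spherical solutions.

\section{Design of an annular wing}
\label{sec-wing}

We now return to Assumption \ref{hy-newton}, give up convexity, and look for a bisymmetric body whose force is the model \eqref{eq-trig}. Let $h$ be the even continuous function on $[-2,2]$ whose graph over $(0,2)$ is parametrized by $\xi\in(0,\infty)$ as
\begin{equation}
\label{eq-profile}
\begin{aligned}
x&=\frac{3\arctan\xi}{2\xi}+\frac{1+3\xi^2}{2(1+\xi^2)^2},\\
h&=\frac34\Big(1-\frac1{\xi^2}\Big)\arctan\xi+\frac3{4\xi}-\frac{\xi}{(1+\xi^2)^2}.
\end{aligned}
\end{equation}
We will see that $h$ is strictly concave, with $h(0)=3\pi/8$ and $h(\pm2)=0$. Given $c_0\ge0$, $c_1>0$, an integer $N\ge1$ and a large radius $R$, let $\mathcal W_{N,R}$ consist of the coaxial cylindrical slats
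\[
\{\,r=R+j/N,\ |z|\le h(j/N)\,\},\qquad j\in\mathbb Z,\quad |j|<2N,
\]
and of a central ball of radius $\sqrt{2Rc_0/c_1}$. This is a spherical fuselage inside a slatted annular wing of oval section. Denote its force \eqref{eq-billiard} by $\ff_{N,R}$.

\begin{proposition}
\label{prop-wing}
Let $c_0\ge0$ and $c_1>0$. Under Assumption \ref{hy-newton}:

\noindent i) For every convex body, of any size, and every $\alpha_0\in(0,\pi/2]$,
\[
\sup_{\alpha\le\alpha_0}|\ff(\bu)-\ff_{\rm trig}(\bu)|\ge\frac{c_1\sin^2\alpha_0}{2+3\alpha_0}.
\]
ii) For every $\varepsilon\in(0,1)$,
\[
\lim_{N\to\infty}\ \limsup_{R\to\infty}\ \sup_{|\cos\alpha|\ge\varepsilon}
\Big|\frac{c_1}{\pi R}\,\ff_{N,R}(\bu)-\ff_{\rm trig}(\bu)\Big|=0 .
\]
\end{proposition}

\noindent The scope of this result is as follows.
\begin{enumerate}
\item The factor $c_1/(\pi R)$ amounts to rescaling the body. Every drag ratio in $[0,1)$ is obtained in the limit, on every envelope $\alpha_0<\pi/2$.
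\item Statement ii) is asymptotic and concerns the force. It does not assert that a finite wing satisfies \eqref{eq-equiv} exactly. The slats have zero thickness, and the struts that would hold them are not modelled.
\item Nothing is claimed at $\alpha=\pi/2$, where the upstream half of the wing shields the downstream half.
\end{enumerate}

\section{Conclusion and perspectives}

Spherical equivalence has been translated from a condition on coefficients into a condition on shapes. For convex bodies in Newtonian flow it excludes positive lift on the full envelope, and on smaller envelopes it allows exactly the lift given by \eqref{eq-polar} and \eqref{eq-lambda}. In free-molecular flow with friction it singles out the ball among convex bodies. The trigonometric model, used in \cite{phms15} as an approximation of data, turns out to be the exact limiting force of an annular wing away from broadside incidence. We do not know whether a single nonconvex body can have positive lift and be exactly equivalent at all attitudes. The corresponding questions for subsonic flow, to which neither of our force laws applies, are also left open.

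\section*{Appendix}

Let $\mu$ be the image of $S$ under $\bn\mapsto t=\bn\cdot\be$. By F1, $\int t\,d\mu=0$. For a signed measure $\eta$ on $[-1,1]$ set
\[
\Phi_\eta(r,z)=\int K_t(r,z)\,d\eta(t),\qquad
K_t=\big\langle(zt+r\sqrt{1-t^2}\cos\varphi)_+^3\big\rangle .
\]
Then $\Phi_\mu$ is the average of $\Phi$ over the rotations about $\be$, and the measure $4\,dt$ yields $|\bv|^3$. We also set $y(t)=\sqrt{1-t^2}/|t|$ and note that
\begin{equation}
\label{eq-P}
K_t-K_{-t}=P_t:=z^3t^3+\tfrac32zr^2\,t(1-t^2).
\end{equation}

\begin{lemma}
\label{lem}
Let $0<\alpha_0\le\pi/2$. The function $\Phi_\mu$ satisfies \eqref{eq-cone} if and only if $\eta:=\mu-4C_{D_0}dt$ is odd on $(-\sin\alpha_0,\sin\alpha_0)$ and
\begin{equation}
\label{eq-moments}
\int_{t>0}t(1-t^2)\,d\mu=C_{D_0},\qquad\int_{t>0}t^3\,d\mu=\lambda C_{D_0}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Relation \eqref{eq-cone} means that $\Phi_\eta=C_{D_0}(\lambda-1)z^3$ on the cone. On this cone $K_{-t}=0$ for $t\ge\sin\alpha_0$. If $\eta$ is odd on $0<|t|<\sin\alpha_0$, it follows from \eqref{eq-P} that
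\[
\Phi_\eta=\frac2{3\pi}\eta(\{0\})\,r^3+\int_{t>0}P_t\,d\eta
\]
there. Comparing coefficients, \eqref{eq-cone} then holds exactly when $\eta(\{0\})=0$ and \eqref{eq-moments} holds.

It remains to show that \eqref{eq-cone} forces this oddness. For $t\ne0$, the fourth distributional derivative of $z\mapsto(zt+c)_+^3$ is $6|t|^3\delta_{-c/t}$. Averaging over $\varphi$ gives, for almost every $z>\cot\alpha_0$,
\[
0=\partial_z^4\Phi_\eta(1,z)=\frac6\pi\int_{y(t)>z}\frac{|t|^3\,d\eta(t)}{\sqrt{y(t)^2-z^2}} .
\]
This is Abel's equation. Fix $x>\cot\alpha_0$, multiply by $z/\sqrt{z^2-x^2}$, and integrate over $z>x$. Since
\[
\int_x^y\frac{z\,dz}{\sqrt{(z^2-x^2)(y^2-z^2)}}=\frac\pi2,
\]
Fubini's theorem gives $\int_{y(t)>x}|t|^3d\eta=0$. Hence $\int_{|t|<s}|t|^3d\eta=0$ for all $s<\sin\alpha_0$, and the even part of $\eta$ vanishes on $0<|t|<\sin\alpha_0$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop-full}}

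Suppose that the body is equivalent up to $\pi/2$. By \eqref{eq-cone}, $\Phi-C_{D_0}|\bv|^3=Az^3$ for $z\ge0$, with $A=C_{D_0}(\lambda-1)$. This function is $C^2$, so it vanishes on the plane $z=0$ together with its derivatives of order one and two. The same then holds for the cubic form
\[
H(\bv):=\Phi(\bv)-\Phi(-\bv)=\int(\bv\cdot\bn)^3dS,
\]
which is therefore a multiple of $z^3$. But $\Delta H=6\bv\cdot\int\bn\,dS=0$, so $H=0$. This is the stated condition on the odd part $\omega$ of $S$.

Consequently $\Phi$ is even and equals $C_{D_0}|\bv|^3+A|z|^3$ everywhere. Taking Laplacians,
\[
\int|\bv\cdot\bn|\,dS=4C_{D_0}|\bv|+2A|z| .
\]
By F2 the even part of $S$ is $\frac2\pi C_{D_0}\sigma+A(\delta_{\be}+\delta_{-\be})$, and $A\ge0$ because $S\ge0$. Conversely, \eqref{eq-barrel} and the identity $2x_+^3=|x|^3+x^3$ give $\Phi=\frac\pi2\ell^2|\bv|^3+A|z|^3$, from which the formula for $\ff$ follows. \hfill$\square$

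\subsection*{Proof of Proposition \ref{prop-sharp}}

If $\Phi$ satisfies \eqref{eq-cone}, so does $\Phi_\mu$. Scale the body so that $C_{D_0}=1/4$. Let $\nu_\pm$ be the images, under $t\mapsto x=t^2$, of the measure $|t|\,d\mu$ restricted to $\pm t>0$. By Lemma \ref{lem} and F1, these nonnegative measures on $(0,1]$ satisfy
\begin{equation}
\label{eq-lp}
\begin{gathered}
\nu_++\nu_-=dx\ \text{ on }(0,b),\qquad\int(1-x)\,d\nu_+=\frac14,\\
\nu_+((0,1])=\nu_-((0,1])=\frac{1+\lambda}4 .
\end{gathered}
\end{equation}
Conversely, any pair satisfying \eqref{eq-lp} defines a finite measure $\mu$ with $\mu(\{0\})=0$. The corresponding rotation-invariant measure on $\mathbb S^2$ satisfies the conditions of F1. By Lemma \ref{lem} it belongs to an axisymmetric body that is equivalent up to $\alpha_0$ with drag ratio $\lambda$. Adding the same multiple of $\delta_1$ to $\nu_+$ and $\nu_-$ increases $\lambda$ by any desired amount. It thus suffices to find the minimum of $\lambda$.

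\smallskip\noindent\emph{Lower bounds.} Let $0<x_0\le b$ with $x_0<1$. Since $\nu_+\le dx$ on $(0,x_0)$,
\[
\frac{\lambda(1-x_0)-x_0}4=\int(x-x_0)\,d\nu_+\ge-\frac{x_0^2}2,
\qquad\text{so}\qquad\lambda\ge\frac{x_0(1-2x_0)}{1-x_0}.
\]
The choice $x_0=\min(b,b_*)$ gives the first two lines of \eqref{eq-lambda}. Moreover, the total mass $(1+\lambda)/2$ of $\nu_++\nu_-$ is at least $b$, which gives the third.

\smallskip\noindent\emph{Attainment.} Write $\mathbf 1_I$ for Lebesgue measure on $I$, and note that $b_*$ is the smaller root of $1-4x+2x^2$. The following pairs satisfy \eqref{eq-lp} with $\lambda=\lambda_*$.
\begin{itemize}
\item If $b\le b_*$, take $\nu_+=\mathbf 1_{(0,b)}+m\delta_b$ and $\nu_-=(b+m)\delta_1$, with $m=\frac{1-4b+2b^2}{4(1-b)}\ge0$.
\item If $b_*\le b\le2b_*$, take $\nu_+=\mathbf 1_{(0,b_*)}$ and $\nu_-=\mathbf 1_{(b_*,b)}+(2b_*-b)\delta_1$.
\item If $b\ge2b_*$, take $\nu_+=\mathbf 1_I$ and $\nu_-=\mathbf 1_{(0,b)\setminus I}$, where $I$ is the open interval with length $b/2$ and midpoint $1-\frac1{2b}$. It lies in $(0,b)$ because $b^2-4b+2\le0\le3b^2-4b+2$.
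\end{itemize}

\noindent\emph{Central symmetry.} Here $\nu_+=\nu_-$, and both equal $dx/2$ on $(0,b)$. Evaluating $\int(x-b)\,d\nu_+$ as above gives
\[
(\lambda-b)(1-b)=4\int_{(b,1]}(x-b)\,d\nu_+\ge0 .
\]
For $b<1$ we obtain $\lambda\ge b$, with equality exactly when
\begin{equation}
\label{eq-K}
\nu_\pm=\tfrac12\mathbf 1_{(0,b)}+\tfrac{1-b}4\,\delta_b .
\end{equation}
For $b=1$ the same conclusion follows from the total mass in \eqref{eq-lp}. By F1, \eqref{eq-K} determines one bisymmetric body. It is the body described in the statement, with $\ell^2=1/(2\pi)$: the belt contributes the first term of \eqref{eq-K}, and each cone has base area $\pi(r_0^2-\ell^2b)=(1-b)/4$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop-stable}}

Scale the body so that $C_{D_0}=1$, and let $\eta=\mu-4\,dt$. By \eqref{eq-f} and \eqref{eq-newton},
\begin{equation}
\label{eq-dr}
\partial_r\Phi_\eta=3r|\bv|\,(C-1).
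\end{equation}
Hence $E(z):=\Phi_\eta(1,z)-\Phi_\eta(0,z)$ satisfies $|E(z)|\le\frac32\varepsilon(1+|z|)$.

Let $g(x)=\mathrm{Re}\,(1+ix)^{-2}$. Then
\[
\langle g(x\cos\varphi)\rangle=G(x):=(1+x^2)^{-3/2},\qquad|g^{(4)}(x)|\le120(1+x^2)^{-3}.
\]
For $0<\gamma\le1$, integrate $E$ against the fourth derivative of $g(z/\gamma)$. Four integrations by parts in each term $(zt+c)_+^3$ give
\[
\gamma^{-4}\int_{\mathbb R}g^{(4)}(z/\gamma)E(z)\,dz=-6\int|t|^3\big(1-G(y(t)/\gamma)\big)\,d\eta .
\]
The left side is at most $180(\frac{3\pi}8+\frac12)\varepsilon\gamma^{-3}<306\,\varepsilon\gamma^{-3}$ in absolute value. Also,
\[
4\int_{-1}^1|t|^3G(y(t)/\gamma)\,dt=8\int_0^\infty\frac{y\,G(y/\gamma)}{(1+y^2)^3}\,dy\le8\gamma^2 .
\]
Since $\mu\ge0$ and $G\ge0$, we deduce
\[
C_D(0)+C_D(\pi)=\int|t|^3d\mu\ge\int|t|^3\big(1-G(y(t)/\gamma)\big)d\mu\ge2-8\gamma^2-51\varepsilon\gamma^{-3}.
\]
Computing $\partial_r^2\Phi$ on the axis shows that the limits of $C$ at $0$ and $\pi$ are $\int(\pm t)_+(1-t^2)\,d\mu$. As $\int t\,d\mu=0$,
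\[
C_D(0)-C_D(\pi)=\int t^3d\mu=C(\pi)-C(0)\ge-2\varepsilon .
\]
Adding the last two estimates and taking $\gamma=\varepsilon^{1/5}$ proves the bound.

For $\mathcal K(\alpha_0)$ with $\alpha_0<\pi/2$, the measure $\eta$ is even. By \eqref{eq-K}, its restriction to $t>0$ is $\frac{1-b}{\sqrt b}\delta_{\sqrt b}-4\cdot\mathbf 1_{(\sqrt b,1)}$, and $\int_{t>0}t(1-t^2)\,d\eta=0$. For $z\ge0$ and $t>0$, with $y=y(t)$,
\[
K_t+K_{-t}=P_t+2t^3\big\langle(ry\cos\varphi-z)_+^3\big\rangle .
\]
Put $y_0=\cot\alpha_0$ and $q(x)=\langle(\cos\varphi-x)_+^2\cos\varphi\rangle$. At $r=1$ and $z=\cot\alpha\ge0$, relation \eqref{eq-dr} becomes
\[
C(\alpha)-1=\frac8{\sqrt{1+z^2}}\int_{\sqrt b}^1\big[y_0\,q(z/y_0)-y\,q(z/y)\big]\,t(1-t^2)\,dt .
\]
On $[0,\infty)$ the function $q$ is nonnegative, nonincreasing and convex. Since $y\le y_0$, the bracket is nonnegative and nonincreasing in $z$. Thus $C-1$ is nonnegative and largest at $z=0$, where $q(0)=\frac2{3\pi}$ gives \eqref{eq-eps}. The range $\alpha>\pi/2$ follows by symmetry. \hfill$\square$

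\subsection*{Proof of Proposition \ref{prop-free}}

For $d=1,2$ and a function $g$ on $\mathbb S^2$, let $(T_dg)(\bu)=\mathbb E[\,|\bw|^dg(\bw/|\bw|)]$. The kernel of $T_d$ is a positive multiple of
\[
\int_0^\infty s^{d+2}e^{-s^2/2\vartheta}\,e^{s\,\bu\cdot\bu'/\vartheta}\,ds,
\]
a power series in $\bu\cdot\bu'$ with positive coefficients. The integral of $t^m$ against the Legendre polynomial of degree $j$ is nonnegative, and positive for $m=j$. By the Funk--Hecke formula \cite[Ch.~3]{g96}, $T_d$ multiplies the harmonics of each degree by a positive number.

Write $\ff[D]$ and $\Phi[D]$ for \eqref{eq-free} and $\Phi$ with $S$ replaced by a signed measure $D$. Then, componentwise,
\begin{equation}
\label{eq-split}
\begin{gathered}
\ff[D]=T_2\bm V[D]+p_3T_1\bm L[D],\\
\bm V[D]=\frac{p_1}3\nabla\Phi[D]+\frac{p_2}6\Delta\Phi[D]\,\bu,\qquad
\bm L[D]=\int(\bu\cdot\bn)_+\bn\,dD .
\end{gathered}
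\end{equation}
In particular, the force on a ball is a positive multiple of $\bu$. If $D$ is even, $\bm L[D]=\frac12\int(\bu\cdot\bn)\bn\,dD$ is a symmetric linear function of $\bu$.

Now assume \eqref{eq-equiv}. The Gaussian average makes $\ff$ real-analytic, so \eqref{eq-equiv} holds on all of $\mathbb S^2$. The even and odd parts $S_e$ and $S_o$ of $S$ produce the odd and even parts of $\ff$, respectively. Hence
\[
\ff[S_e]_\perp=C_{D_0}\bu_\perp,\qquad\ff[S_o]_\perp=0 .
\]

\noindent\emph{Step 1: the force is axisymmetric.} The expectation in \eqref{eq-free} has the form $a_1(\bu\cdot\bn)\bn+a_2(\bu\cdot\bn)\bu$ for some functions $a_1,a_2$. The part of $\ff[S_e]$ tangent to $\mathbb S^2$ is therefore a spherical gradient. Writing $\ff[S_e]=C_{D_0}\bu+g(\bu)\be$, this gradient is $g(\bu)(\be-\cos\alpha\,\bu)$, which is orthogonal to the parallels. Its potential, and hence $g$, depends only on $\alpha$. Consequently $\ff[S_e]=\ff[\bar S]$, where $\bar S$ is the average of $S_e$ over the rotations about $\be$.

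\smallskip\noindent\emph{Step 2: $\bar S$ is uniform.} By \eqref{eq-split}, $\bm V[\bar S]_\perp$ is linear in $\bu$. By symmetry it equals $c\,\bu_\perp$ for a constant $c$. Put $W=\Phi[\bar S]-c|\bv|^3/(p_1+2p_2)$ and $\kappa=2p_1/p_2\ge0$. Then
\[
\Delta W+\frac\kappa r\,\partial_rW=0\qquad(r>0).
\]
On $\mathbb S^2$ this reads $W''+(1+\kappa)\cot\alpha\;W'+(12+3\kappa)W=0$. Another solution is the odd cubic $Y=z^3-\frac3{2+\kappa}zr^2$. The quantity $\sin^{1+\kappa}\!\alpha\,(WY'-W'Y)$ is constant and tends to zero as $\alpha\to0$, so $W$ is a multiple of $Y$. As $W$ is even, $W=0$. By F2 applied to $\Delta\Phi[\bar S]$, the measure $\bar S$ is a multiple of $\sigma$.

\smallskip\noindent\emph{Step 3: $S_e=\bar S$.} The even measure $D=S_e-\bar S$ has total mass zero, and $\ff[D]=0$. By \eqref{eq-split}, $\bm V[D]=B\bu$ with $B$ symmetric. The normal and tangential components of this identity give, on $\mathbb S^2$,
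\begin{equation}
\label{eq-two}
p_1\Phi[D]+\frac{p_2}6\Delta\Phi[D]=\bu\cdot B\bu=\frac{2p_1}3\Phi[D]+\text{const}.
\end{equation}
Thus $p_1\Phi[D]$, and then $\Delta\Phi[D]$, contain only harmonics of degrees $0$ and $2$. By F2 so does $D$, whose component of degree $0$ vanishes. Therefore $\Phi[D]=|\bv|H(\bv)$ with $H$ a harmonic quadratic form, and $\Delta\Phi[D]=6H$ on $\mathbb S^2$. By \eqref{eq-two}, $(p_1/3+p_2)H$ is constant on $\mathbb S^2$. Hence $H=0$ and $D=0$.

\smallskip\noindent\emph{Step 4: $S_o=0$.} Since $\int\bn\,dS_o=0$,
\[
\bm V[S_o]=\frac{p_1}2\int(\bu\cdot\bn)^2\bn\,dS_o,\qquad\bm L[S_o]=\frac12\int|\bu\cdot\bn|\,\bn\,dS_o .
\]
The first expression is quadratic in $\bu$, so $\bm L[S_o]_\perp$ contains only harmonics of degrees $0$ and $2$. Let $n_1,n_2$ be the coordinates of $\bn_\perp$. By F2, $n_iS_o=q_i\sigma$ for quadratic forms $q_1,q_2$. From $n_2q_1=n_1q_2$ we get $q_i=n_i\,l$ for one linear form $l$. Thus $S_o=l\sigma$ away from $\pm\be$. There is no mass at $\pm\be$, because $|S_o|\le S_e$. Finally, $\int\bn\,dS_o=0$ forces $l=0$. So $S$ is uniform, and the body is a ball by F1. \hfill$\square$

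\subsection*{Proof of Proposition \ref{prop-wing}}

For i), let $\bu(\alpha)$ describe a meridian. By \eqref{eq-newton} and $\ff\cdot\bu=\Phi$, the quantity
\[
3\int_0^{\alpha_0}\ff\cdot\partial_\alpha\bu\;d\alpha-\big[\ff\cdot\bu\big]_{\alpha=0}^{\alpha=\alpha_0}
\]
vanishes for a convex body. For $\ff_{\rm trig}$ it equals $c_1\sin^2\alpha_0$. The difference between the two values is at most $(2+3\alpha_0)\sup|\ff-\ff_{\rm trig}|$, which proves i).

We prove ii) in five steps. By the symmetries of $\mathcal W_{N,R}$, we may let the particles arrive with velocity $\bu$ and leave with velocity $\bu^+$ in \eqref{eq-billiard}, and assume $u_z:=\bu\cdot\be\ge\varepsilon$.

\smallskip\noindent\emph{Step 1: properties of the profile.} Define the even analytic function
\[
Q(\xi)=\frac32(1+\xi\arctan\xi)+\frac{\arctan\xi}{2\xi}.
\]
Its Taylor coefficient of order $2j$ is $(-1)^{j+1}\frac{2j+2}{4j^2-1}$. The product of this coefficient with $\langle\cos^{2j+2}\varphi\rangle=\frac{2j+1}{2j+2}\binom{2j}j4^{-j}$ is $\binom{1/2}j$. Hence
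\begin{equation}
\label{eq-Q}
\big\langle\cos^2\varphi\;Q(\xi\cos\varphi)\big\rangle=\sqrt{1+\xi^2}
\end{equation}
for $|\xi|<1$, and for all real $\xi$ by analyticity. Differentiation gives
\[
Q''(\xi)=\frac2{(1+\xi^2)^2}+\int_0^1\frac{2s^2\,ds}{(1+s^2\xi^2)^2},
\]
so that $Q'''<0$ on $(0,\infty)$ and $Q''(\infty)=0$. It also shows that \eqref{eq-profile} can be written
\[
x=Q-\xi Q'+\tfrac12\xi^2Q'',\qquad h=\tfrac12(Q'-\xi Q'').
\]
Thus $dx/d\xi=\frac12\xi^2Q'''<0$ and $dh/dx=-1/\xi$. As $\xi$ runs from $0$ to $\infty$, the point $(x,h)$ runs from $(2,0)$ to $(0,3\pi/8)$. So $h$ is strictly concave, and $C^1$ on $(-2,2)$.

Let $\mathcal H(\phi)=1+\phi^2$ for $|\phi|\le1$, and $\mathcal H(\phi)=2|\phi|$ otherwise. For $\xi>0$, splitting the following integral at the point $(x,h)$ with parameter $\xi$ gives
\begin{equation}
\label{eq-H}
\int_0^2\mathcal H\big(\xi h'(s)\big)\,ds=x+\tfrac12\xi^2Q''(\xi)+2\xi h=Q(\xi).
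\end{equation}

\noindent\emph{Step 2: one planar channel.} In the $(x,z)$ plane, place the slats $\{x=x_j,\ |z|\le h_j\}$, with $x_j=j/N$ and $h_j=h(x_j)$. Consider a stream of unit density and velocity $(u_r,u_z)$. Let $J_N(u_r,u_z)$ be the flux of the particles that are reflected an odd number of times. It is even in $u_r$, and we take $u_r>0$.

The slats cut their convex hull, completed by the points $(\pm2,0)$, into channels. By convexity, a particle that leaves a channel never meets a slat again. Consider the channel between $x_j$ and $x_{j+1}$, and set
\[
p=\frac{u_z}{Nu_r},\qquad\phi_j=\frac{h_{j+1}-h_j}p,\qquad\tau_j=\frac{h_j+h_{j+1}}p .
\]
A particle rises by $p$ each time it crosses the channel. Assume $p\le\min(h_j,h_{j+1})$. First collisions occur on the right wall, with flux $u_r\,d\zeta$, at the heights $\zeta$ such that $|\zeta|\le h_{j+1}$ and $|\zeta-p|>h_j$. There are three cases.
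\begin{itemize}
\item If $\phi_j\le-1$, there is no such height.
\item If $\phi_j\ge1$, these heights have measure $2p\phi_j$. Every collision on the left wall is followed by one on the right wall, so the number of reflections is odd.
\item If $|\phi_j|<1$, they form the interval $I=[-h_{j+1},p-h_j)$. The particle then bounces up to the upper end of the channel. Its last collision is on the right wall exactly when $\zeta\in I'+2p\mathbb Z$, where $I'=(h_j-p,h_{j+1}]$. Both intervals have length $p(1+\phi_j)$, and they are offset by $p(\tau_j-1)$.
\end{itemize}
In all cases the channel contributes $\frac{u_z}N\Omega(\phi_j,\tau_j)$ to $J_N$. Here $\Omega=0$ for $\phi\le-1$, $\Omega=2\phi$ for $\phi\ge1$, and otherwise $\Omega(\phi,\tau)$ is the length of
\[
[0,1+\phi]\cap\big([0,1+\phi]+\tau-1+2\mathbb Z\big).
\]
The function $\Omega$ is continuous and $2$-periodic in $\tau$. Its mean $\bar\Omega(\phi)$ over $\tau$ is $(1+\phi)^2/2$ when $|\phi|\le1$. Therefore $\bar\Omega(\phi)+\bar\Omega(-\phi)=\mathcal H(\phi)$ for all $\phi$.

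\smallskip\noindent\emph{Step 3: the limit $N\to\infty$.} The flux entering the channels near $x=\pm2$ is bounded by the speed times the length of the corresponding part of the hull's boundary. It can be made arbitrarily small, so it suffices to sum over a compact subinterval of $(-2,2)$. There the assumption on $p$ holds for large $N$. With $\phi(x)=u_rh'(x)/u_z$, we have uniformly
\[
\phi_j=\phi(x_j)+o(1),\qquad\tau_{j+1}-\tau_j=2\phi(x_j)+o(1).
\]
We apply Weyl's equidistribution argument. If $\chi$ is continuous with compact support in $(-2,2)$ and $m\ne0$ is an integer, shifting the summation index shows that
\[
\frac1N\sum_j\chi(x_j)\big(e^{2\pi im\phi(x_j)}-1\big)e^{i\pi m\tau_j}\longrightarrow0 .
\]
Since $\phi$ is strictly monotone, the factor in parentheses has only isolated zeros. Dividing by it outside arbitrarily small neighbourhoods of these zeros, we obtain $\frac1N\sum_j\chi(x_j)e^{i\pi m\tau_j}\to0$ for every such $\chi$. Now approximate $\Omega(\phi(x),\tau)$ uniformly by its Fej\'er sums in $\tau$. Only the mean survives in the limit, and \eqref{eq-H} yields
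\[
J_N(u_r,u_z)\longrightarrow u_z\int_{-2}^2\bar\Omega(\phi(x))\,dx=u_z\,Q(u_r/u_z).
\]
The argument is unchanged if the velocity depends on $N$ and converges to a limit with $u_r\ne0$ and $u_z>0$. Moreover, $J_N$ is uniformly bounded for bounded velocities. Hence
\begin{equation}
\label{eq-J}
u_rJ_N(u_r,u_z)\longrightarrow u_ru_z\,Q(u_r/u_z)\quad\text{uniformly for }|u_r|\le1,\ \varepsilon\le u_z\le1 .
\end{equation}

\noindent\emph{Step 4: the wing without the ball.} Fix $N$. Let $\be_\varphi$ be the radial unit vector of azimuth $\varphi$, and put $u_r=\bu\cdot\be_\varphi$. Label the particles by the point $(R+x)\be_\varphi-2\be$ at which they cross the plane $z=-2$. Their flux is $u_z(R+x)\,dx\,d\varphi$.

Reflections on the slats preserve $u_z$, so a particle travels at most $4/\varepsilon$ in the slab $|z|\le2$. Only a bounded range of $x$ therefore contributes. As $R\to\infty$, the slats within a bounded distance of the starting point converge in $C^1$ to flat strips. For almost every $(x,\varphi)$, the limiting trajectory avoids the edges of these strips and has finitely many reflections, all transversal. So $\bu-\bu^+$ tends to $2u_r\be_\varphi$ if their number is odd, and to $0$ otherwise. By dominated convergence, the force on the wing divided by $R$ tends to
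\[
\int_0^{2\pi}u_r\,J_N(u_r,u_z)\,\be_\varphi\,d\varphi .
\]
The same reasoning applies along any convergent sequence of directions $\bu$, so the convergence is uniform for $u_z\ge\varepsilon$.

Now let $N\to\infty$. Measuring $\varphi$ from $\bu_\perp$, we have $u_r=\sin\alpha\cos\varphi$ and $u_z=\cos\alpha$. By \eqref{eq-J} and \eqref{eq-Q}, the last integral tends uniformly to
\[
2\pi\cos\alpha\,\big\langle\cos^2\varphi\;Q(\tan\alpha\cos\varphi)\big\rangle\,\bu_\perp=2\pi\,\bu_\perp .
\]

\noindent\emph{Step 5: the ball.} Taken alone, the ball has force $\pi R(c_0/c_1)\bu$. Its radius is $O(\sqrt R)$, so a path from the ball to the wing has length of order at least $R$ and axial extent $O(\sqrt R)$. For large $R$, no unit-speed path with axial velocity at least $\varepsilon$ meets both. Hence neither part shadows the other, and no particle that hits the wing first reaches the ball.

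A particle reflected by the ball can reach the wing only if its new axial velocity is $O(R^{-1/2})$. A specular sphere scatters isotropically, so these particles have flux $O(\sqrt R)$. Whatever their later motion, they change \eqref{eq-billiard} by $O(\sqrt R)$. Thus $\ff_{N,R}/R$ converges, in the iterated sense of the statement, to $\pi(c_0/c_1)\bu+2\pi\bu_\perp=(\pi/c_1)\ff_{\rm trig}(\bu)$. \hfill$\square$

\end{document}
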